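\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\prox}{\operatorname{Prox}}
\newcommand{\id}{\operatorname{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\RL}{R^{\mathrm{Lip}}}

\title{A sharp I-MMSE inequality for proximal denoisers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several convergence results for Plug-and-Play (PnP) algorithms require the denoiser to be the proximal operator of a weakly convex function. The minimum mean squared error (MMSE) denoiser generally violates the required bound on the weak convexity constant. Its error is given by the I-MMSE formula, as a derivative of the mutual information between the clean and the noisy image. We ask what remains of this formula under the constraint. We prove that it becomes an integral inequality, valid for every prior with finite variance, in every dimension. The denoisers behind it solve a Monge--Amp\`ere equation. The inequality is asymptotically an equality for suitable sparse priors, whatever the prescribed MMSE curve. In particular, the best convex regularizer has risk at most $2\sigma^2$ times the mutual information, and no better bound can be read from that curve. For separable priors we obtain the exact worst-case risk at each level of weak convexity. We then show that this last formula can fail by an unbounded factor without separability.
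\end{abstract}

\section{Introduction}

This paper is about the denoising accuracy of proximal operators. Given a random image $X\in\R^n$ and an independent standard Gaussian vector $Z$, we study
\begin{equation}\label{eq:risk}
R_M(\sigma)=\inf_{\phi\ M\text{-weakly convex}}\ \E\norm{\prox_\phi(X+\sigma Z)-X}^2,
\qquad 0\le M<1 .
\end{equation}
This is the smallest training loss available at noise level $\sigma$ when the learned regularization $\phi$ must be $M$-weakly convex.

\paragraph{Proximal denoisers}
PnP algorithms~\cite{venkat} solve inverse problems by using a denoiser in place of a proximal step. The Gradient Step denoiser $D=\id-\nabla g$ of~\cite{cohen,gs} is itself a proximal operator when $\nabla g$ is $L$-Lipschitz with $L<1$~\cite{gribnik,proxpnp}. Hurault, Chambolle, Leclaire and Papadakis~\cite{source} use the fact that the associated $\phi$ is $M$-weakly convex, with $M=L/(L+1)$. For the objective $\lambda f+\phi$, where $f$ is convex and $L_f$-smooth, they prove that a relaxed proximal gradient method converges when $\lambda L_fM<1$. They also prove that Douglas--Rachford splitting converges for every $\lambda$ when $L$ is small enough. Freedom in $\lambda$ is thus obtained by constraining the denoiser. They expect this to reduce its denoising ability, but do not estimate the loss. Experiments in~\cite{proxpnp} show a small loss for $L<1$ and a clearly larger one for nonexpansive denoisers.

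\paragraph{Known results on the denoising risk}
Without constraint, the best denoiser is the posterior mean, and we call its error $m(\sigma)$. The posterior mean is the proximal operator of a $1$-weakly convex function~\cite{grib,pritchard}, so it corresponds to the limit $M=1$ of~\eqref{eq:risk}. General bounds on its Lipschitz constant deteriorate at low noise~\cite{wolf}. Its error is tied to the mutual information $I(\sigma)$ between $X$ and $X+\sigma Z$ by the I-MMSE formula $m(\sigma)=-\sigma^3I'(\sigma)$ of Guo, Shamai and Verd\'u~\cite{gsv}.

For $M=0$, Oymak and Hassibi~\cite{oymak} compute the low-noise risk of a given convex regularizer, and Nguyen, Bostan and Unser~\cite{nguyen} optimize convex regularizers numerically. Closest to our question, Celentano and Montanari~\cite{celentano} exhibit a gap between convex penalties and Bayes estimation for i.i.d.\ priors, and relate it to a failure of log-concavity. Optimal transport has been used to build denoisers whose output has the law of $X$~\cite{garcia,liang}. Our maps go in the other direction, towards more noise.

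Our aim is a counterpart of the I-MMSE formula for $R_M$, with no structural assumption on the prior. We know of no earlier result of this kind.

\subsection*{Contributions and outline}

The main result is the inequality
\begin{equation}\label{eq:main}
(1-M)\,R_M(\sigma)+M\int_M^1 R_{M/v}(\sigma/v)\,dv\ \le\ 2\sigma^2\big(I(\sigma)-I(\sigma/M)\big),
\end{equation}
together with its optimality.

Section~\ref{sec:defs} fixes the notation and states the published results that we use.

Section~\ref{sec:convex} treats $M=0$, where~\eqref{eq:main} reads $R_0(\sigma)\le2\sigma^2I(\sigma)$. The residual of the denoiser is the optimal transport map from noisy images to pure noise.

Section~\ref{sec:weak} proves~\eqref{eq:main} for $M>0$ (Theorem~\ref{thm:main}). One consequence is easy to state. As a function of $1/\sigma^2$, the mutual information has \emph{tangent} slope $m(\sigma)/2$. The slope of its \emph{chord} between the noise levels $\sigma$ and $\sigma/M$ is an upper bound for $R_M(\sigma)/2$.

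Section~\ref{sec:sharp} shows that~\eqref{eq:main} is sharp for every MMSE curve, even if non-conservative Lipschitz denoisers are allowed (Theorem~\ref{thm:sharp}). The solution of the corresponding integral equation is the exact worst case of $R_M$ over separable priors (Theorem~\ref{thm:sep}). For general priors and $M>0$, it is not an upper bound, even up to a constant (Theorem~\ref{thm:counter}).

Section~\ref{sec:gs} translates these results into PSNR losses for the Gradient Step denoiser and treats its relaxation.

\section{Definitions and useful properties}\label{sec:defs}

\subsection{Definitions}

Throughout, $\E\norm X^2<\infty$ and $Y_\sigma=X+\sigma Z$ has density $p_\sigma$. We write $\mathcal N_x$ for the law of $x+\sigma Z$ and set
\[
m(\sigma)=\E\norm{X-\E[X|Y_\sigma]}^2,\qquad
I(\sigma)=\E\KL(\mathcal N_X\,\|\,p_\sigma)=-\E\log p_\sigma(Y_\sigma)-\tfrac n2\log(2\pi e\sigma^2),
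\]
with $I(\infty)=0$. The \emph{MMSE curve} $m$ is continuous, nondecreasing and bounded by $\E\norm X^2$, and it tends to $0$ at $0$. The function $p_\sigma(y)e^{\norm y^2/2\sigma^2}$ is a mixture of exponentials of affine functions. It is therefore log-convex, that is,
\begin{equation}\label{eq:semiconvex}
\nabla^2\log p_\sigma\succeq-\sigma^{-2}\id .
\end{equation}

\begin{definition}[Proximal denoisers]
For $M\in[0,1)$, let $\mathcal P_M$ be the set of maps $\prox_\phi$ where $\phi$ is proper, lower semicontinuous, and $\phi+\frac M2\norm\cdot^2$ is convex. The risk of a map $D$ is $\E\norm{D(Y_\sigma)-X}^2$. Its infimum over $\mathcal P_M$ is $R_M(\sigma)$. Its infimum over all $\frac1{1-M}$-Lipschitz maps is $\RL_M(\sigma)$.
\end{definition}

We have $\prox_\phi=\nabla(\phi+\frac12\norm\cdot^2)^*$. The duality between strong convexity and smoothness then gives (see~\cite{gribnik})
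\begin{equation}\label{eq:class}
\mathcal P_M=\big\{\nabla h:\ h\text{ convex and differentiable, }\nabla h\text{ is }\tfrac1{1-M}\text{-Lipschitz}\big\}.
\end{equation}
In particular, $\mathcal P_{1/2}$ is exactly the set of Gradient Step denoisers $\id-\nabla g$ with $\nabla g$ nonexpansive.

It follows that $m\le\RL_M\le R_M\le\E\norm X^2$. Since $\mathcal P_M=\frac1{1-M}\mathcal P_0$, the function $(M,\sigma)\mapsto R_M(\sigma)$ is an infimum of continuous functions, hence measurable. Finally, $\RL_M(\sigma)$ is nonincreasing in $M$ and nondecreasing in $\sigma$. For the latter, a denoiser $D$ designed for $s>\sigma$ is replaced by $\E D(\cdot+\sqrt{s^2-\sigma^2}Z)$, and Jensen's inequality applies.

\subsection{Useful results}

\begin{proposition}[I-MMSE formula~\cite{gsv}]\label{prop:immse}
We have $I(\sigma)=\int_\sigma^\infty m(s)s^{-3}ds$. Hence, for $M\in[0,1)$,
\[
\sigma^2\big(I(\sigma)-I(\sigma/M)\big)=\int_M^1v\,m(\sigma/v)\,dv .
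\]
\end{proposition}

Below, $W_2$ is the quadratic Wasserstein distance and $Q_\#\nu$ is the image of a measure $\nu$ by a map $Q$.

\begin{proposition}[Transport to a Gaussian]\label{prop:ot}
Let $\nu$ be a probability measure on $\R^n$ with finite second moment.
\begin{itemize}
\item[(i)] \emph{\cite[Theorem 2.12]{villani}} If $Q\in L^2(\nu)$ is the gradient of a differentiable convex function, then $W_2^2(\nu,Q_\#\nu)=\int\norm{Q(y)-y}^2d\nu$.
\item[(ii)] \emph{(Talagrand~\cite{talagrand})} $W_2^2(\nu,\mathcal N_0)\le2\sigma^2\KL(\nu\,\|\,\mathcal N_0)$.
\item[(iii)] \emph{(Caffarelli~\cite{caffarelli}, in the form given in~\cite{chewi})} If $\nu$ has a smooth density $e^{-V}$ with $\nabla^2V\preceq\sigma^{-2}\id$, there is a $1$-Lipschitz map $Q$, the gradient of a convex function, such that $Q_\#\nu=\mathcal N_0$.
\end{itemize}
\end{proposition}

For $\ell>0$, let $\T=\R^n/\ell\mathbb Z^n$. We identify functions on $\T$ with periodic functions on $\R^n$.

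\begin{proposition}[Regularity of periodic transport~\cite{cordero}]\label{prop:reg}
Let $\rho,\nu$ be positive probability densities on $\T$ of class $\mathcal C^{k,\alpha}$, with $k\ge0$ and $0<\alpha<1$. Let $q$ be convex, with $q-\frac12\norm\cdot^2$ periodic and $(\nabla q)_\#\rho=\nu$ on $\T$. Then $q$ is $\mathcal C^{k+2,\alpha}$ and $\nu(\nabla q)\det\nabla^2q=\rho$.
\end{proposition}

\section{Convex regularization}\label{sec:convex}

A good denoiser leaves a residual that looks like noise. We take this literally and ask that the residual have exactly the law of the noise.

\begin{theorem}[Risk of the best convex regularizer]\label{thm:convex}
For every $\sigma>0$ there is $D\in\mathcal P_0$ such that
\begin{itemize}
\item[(i)] $Y_\sigma-D(Y_\sigma)$ has law $\mathcal N_0$;
\item[(ii)] for every $x\in\R^n$, $\ \E\norm{D(x+\sigma Z)-x}^2\le2\sigma^2\KL(\mathcal N_x\,\|\,p_\sigma)$.
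\end{itemize}
In particular, $R_0(\sigma)\le2\sigma^2I(\sigma)$.
\end{theorem}

\begin{remark}
If $\PP(X=x)>0$, the bound in (ii) is at most $2\sigma^2\log(1/\PP(X=x))$. For any $N$ images, wherever they lie, one convex regularizer thus has risk at most $2\sigma^2\log N$ on each of them.
\end{remark}

\begin{proof}
\textbf{(i)} By~\eqref{eq:semiconvex} and Proposition~\ref{prop:ot}(iii), some $Q=\nabla q\in\mathcal P_0$ sends $p_\sigma$ to $\mathcal N_0$. The function $\frac12\norm\cdot^2-q$ is then also convex with $1$-Lipschitz gradient, so $D=\id-Q\in\mathcal P_0$.

\textbf{(ii)} For fixed $x$, the map $w\mapsto Q(x+w)$ is the gradient of a convex function, and it sends $\mathcal N_0$ to $Q_\#\mathcal N_x$. Proposition~\ref{prop:ot}(i) and (ii) give
\[
\E\norm{D(x+\sigma Z)-x}^2=\E\norm{Q(x+\sigma Z)-\sigma Z}^2
=W_2^2(Q_\#\mathcal N_x,\mathcal N_0)\le2\sigma^2\KL(Q_\#\mathcal N_x\,\|\,Q_\#p_\sigma).
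\]
The data processing inequality yields (ii). The last claim follows by averaging over $x$.
\end{proof}

\section{Weakly convex regularization}\label{sec:weak}

We now fix $M\in(0,1)$ and $\sigma>0$, and set $\bar\sigma=\sigma/M$. The transport to pure noise is replaced by one implicit step of the heat flow, in the sense of Jordan, Kinderlehrer and Otto (JKO)~\cite{jko}. We take such a step from every noise level $s<\bar\sigma$, with length
\[
\tau(s)=\bar\sigma(\bar\sigma-s).
\]
This is the length for which a Gaussian of standard deviation $s$ is sent to one of standard deviation $\bar\sigma$.

\subsection{Monge--Amp\`ere denoiser}

We look for periodic potentials, which avoids all conditions at infinity. The period $\ell$ will tend to infinity at the end. Let $\rho_s=\sum_{k\in\mathbb Z^n}p_s(\cdot+\ell k)$ be the density of $Y_s$ on $\T$. It is positive and smooth in $(s,y)$, and the argument for~\eqref{eq:semiconvex} gives $\nabla^2\log\rho_s\succeq-s^{-2}\id$. For $\psi\in\mathcal C(\T)$, define
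\begin{equation}\label{eq:dual}
\begin{gathered}
\psi_\tau(y)=\min_{z\in\R^n}\Big\{\psi(z)+\frac{\norm{z-y}^2}{2\tau}\Big\},\\
J_s(\psi)=\E\,\psi_{\tau(s)}(Y_s)-\log\int_\T e^\psi,\qquad
F(s)=\sup_{\psi\in\mathcal C(\T)}J_s(\psi).
\end{gathered}
\end{equation}
This is the dual form of the JKO step. In the minimum, $\norm{z-y}$ can be replaced by the distance on $\T$, which is at most $\delta=\ell\sqrt n/2$. Therefore, uniformly in $\psi$,
\begin{equation}\label{eq:lip}
|\psi_{\tau'}(y')-\psi_\tau(y)|\le\frac\delta\tau\norm{y'-y}+\frac{\delta^2}2\Big|\frac1{\tau'}-\frac1\tau\Big| .
\end{equation}

\begin{proposition}[Monge--Amp\`ere denoiser]\label{prop:ma}
Let $0<s<\bar\sigma$ and $\tau=\tau(s)$. Then $J_s$ has a maximizer $\psi$ with $\int_\T e^\psi=1$ whose envelope $u=\psi_\tau$ has the following properties.
\begin{itemize}
\item[(i)] The function $u$ is $\mathcal C^\infty$, and the minimum defining $u(y)$ is attained only at $y-\tau\nabla u(y)$. The matrix $A=\id-\tau\nabla^2u$ is positive definite and
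\begin{equation}\label{eq:ma}
\log\det A=\log\rho_s-u+\frac\tau2\norm{\nabla u}^2 .
\end{equation}
\item[(ii)] The Gradient Step denoiser $D_s=\id+s\bar\sigma\nabla u$ belongs to $\mathcal P_{s/\bar\sigma}$.
\end{itemize}
\end{proposition}

\begin{remark}
The proof of (ii) is a maximum principle of the kind used by Caffarelli~\cite{caffarelli}. Lee~\cite{lee} and Coudreuse~\cite{coudreuse} obtain Hessian estimates for the JKO scheme on the torus in the same spirit. The point here is that, for the length $\tau(s)$, the estimate is exactly the monotonicity of $D_s$.
\end{remark}

\begin{proof}
\textbf{(i)} This is the optimality condition of~\eqref{eq:dual} combined with Proposition~\ref{prop:reg}. The details are in Appendix~\ref{app:existence}.

\textbf{(ii)} Subscripts $e$ denote derivatives in the direction $e$. Let $-\eta$ be the minimum of $u_{ee}(y)$ over $y\in\T$ and unit vectors $e$. By periodicity, $\eta\ge0$. At a minimizing pair $(y,e)$,
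\[
\nabla^2u\,e=-\eta e,\qquad\nabla u_{ee}=0,\qquad\nabla^2u_{ee}\succeq0 .
\]
We differentiate~\eqref{eq:ma} twice in the direction $e$ at this point. The left-hand side gives
\[
-\tau\tr(A^{-1}\nabla^2u_{ee})-\tr\big((A^{-1/2}A_eA^{-1/2})^2\big)\le0 .
\]
The right-hand side gives $(\log\rho_s)_{ee}+\eta+\tau\eta^2$. Hence $\eta+\tau\eta^2\le s^{-2}$. The positive root of $\eta+\tau\eta^2=s^{-2}$ is $1/(s\bar\sigma)$, so that
\[
-\frac1{s\bar\sigma}\id\preceq\nabla^2u\prec\frac1\tau\id .
\]
The Jacobian of $D_s$ is thus symmetric, with eigenvalues between $0$ and $1+s\bar\sigma/\tau=(1-s/\bar\sigma)^{-1}$. We conclude with~\eqref{eq:class}.
\end{proof}

\subsection{The I-MMSE inequality}

\begin{theorem}[I-MMSE inequality for proximal denoisers]\label{thm:main}
For every prior with finite variance, every $\sigma>0$ and every $M\in[0,1)$,
\[
(1-M)\,R_M(\sigma)+M\int_M^1R_{M/v}(\sigma/v)\,dv\ \le\ 2\sigma^2\big(I(\sigma)-I(\sigma/M)\big).
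\]
\end{theorem}

\begin{remark}
The proof rests on the fact that the risk of $D_s$ appears twice in $F$. It determines the derivative $F'(s)$, and it bounds the value $F(s)$ from below. Each relation contains terms proportional to the dimension $n$, and these cancel when the two are combined.
\end{remark}

\begin{proof}
The case $M=0$ is Theorem~\ref{thm:convex}, so let $M>0$. For $s\in(0,\bar\sigma)$, take $\psi$, $u$ and $D_s$ from Proposition~\ref{prop:ma}. Below, $u$ and its derivatives are evaluated at $Y_s$. Let $r(s)$ be the risk of $D_s$ for the original prior at noise level $s$. By Proposition~\ref{prop:ma}(ii), $r(s)\ge R_{s/\bar\sigma}(s)$. Since $D_s(Y_s)-X=s(Z+\bar\sigma\nabla u)$,
\begin{equation}\label{eq:G}
G(s):=\E\langle Z,\nabla u\rangle+\frac{\bar\sigma}2\E\norm{\nabla u}^2=\frac1{2\bar\sigma}\Big(\frac{r(s)}{s^2}-n\Big).
\end{equation}
We write $\Ent(\rho)=\int_\T\rho\log\rho$.

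\medskip\noindent\textbf{Derivative of $F$.}
By~\eqref{eq:lip}, $F$ is locally Lipschitz on $(0,\bar\sigma)$. Let $s$ be a point of differentiability, and keep the maximizer $\psi$ at $s$ fixed. The minimum defining $\psi_{\tau(s)}(Y_s)$ is attained at a single point, and $\tau'=-\bar\sigma$. By Danskin's theorem, $t\mapsto\psi_{\tau(t)}(X+tZ)$ has derivative $\langle Z,\nabla u\rangle+\frac{\bar\sigma}2\norm{\nabla u}^2$ at $t=s$. By~\eqref{eq:lip} and dominated convergence, $t\mapsto J_t(\psi)$ has derivative $G(s)$ there. The function $t\mapsto F(t)-J_t(\psi)$ is nonnegative and vanishes at $s$. Hence $F'(s)=G(s)$.

Since $\psi_\tau\le\psi$ for every $\psi$, Gibbs' inequality gives $F(t)\le\Ent(\rho_t)$. We integrate $F'$ from $\sigma$ to $t$ and let $t\uparrow\bar\sigma$:
\begin{equation}\label{eq:upper}
F(\sigma)+\frac1{2\bar\sigma}\int_\sigma^{\bar\sigma}\frac{R_{s/\bar\sigma}(s)}{s^2}\,ds-\frac{n(1-M)}2\le\Ent(\rho_{\bar\sigma}).
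\end{equation}

\medskip\noindent\textbf{Value of $F$.}
Take now $s=\sigma$ and $\tau=\tau(\sigma)$. By~\eqref{eq:ma},
\[
F(\sigma)=\E u=\Ent(\rho_\sigma)-\E\log\det A+\frac\tau2\E\norm{\nabla u}^2 .
\]
The inequality $\log\det(MA)\le\tr(MA)-n$ reads
\[
-\log\det A\ge n\log M+n(1-M)+M\tau\Delta u .
\]
Gaussian integration by parts gives $\sigma\E\Delta u=\E\langle Z,\nabla u\rangle$, and we have $M\tau=\sigma(\bar\sigma-\sigma)$. Thus $M\tau\E\Delta u+\frac\tau2\E\norm{\nabla u}^2=(\bar\sigma-\sigma)G(\sigma)$. With~\eqref{eq:G}, we obtain
\begin{equation}\label{eq:lower}
F(\sigma)\ge\Ent(\rho_\sigma)+n\log M+\frac{n(1-M)}2+\frac{1-M}{2\sigma^2}R_M(\sigma).
\end{equation}

\medskip\noindent\textbf{Removing the period.}
Combining~\eqref{eq:upper} and~\eqref{eq:lower},
\[
\frac{1-M}{2\sigma^2}R_M(\sigma)+\frac1{2\bar\sigma}\int_\sigma^{\bar\sigma}\frac{R_{s/\bar\sigma}(s)}{s^2}\,ds\le\Ent(\rho_{\bar\sigma})-\Ent(\rho_\sigma)-n\log M .
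\]
Only the right-hand side depends on $\ell$. Along $\ell=2^j\to\infty$, the bounded functions $\rho_s$ decrease pointwise to $p_s$. By monotone convergence,
\[
\Ent(\rho_s)=\E\log\rho_s(Y_s)\longrightarrow-I(s)-\tfrac n2\log(2\pi es^2).
\]
The right-hand side therefore tends to $I(\sigma)-I(\bar\sigma)$. It remains to multiply by $2\sigma^2$ and substitute $s=\sigma/v$.
\end{proof}

\begin{corollary}[Chord bound]\label{cor:chord}
For every $M\in[0,1)$ and $\sigma>0$,
\[
R_M(\sigma)\le\frac1{1-M}\int_M^1(2v-M)\,m(\sigma/v)\,dv\le2\,\frac{I(\sigma)-I(\sigma/M)}{\sigma^{-2}-M^2\sigma^{-2}} .
\]
\end{corollary}

\begin{proof}
For the first inequality, use $R_{M/v}\ge m$ and Proposition~\ref{prop:immse} in Theorem~\ref{thm:main}. By Proposition~\ref{prop:immse} again, the middle term minus the last one is
\[
\frac M{1-M^2}\int_M^1(2v-1-M)\,m(\sigma/v)\,dv .
\]
The first factor in the integral is increasing with mean zero and the second is nonincreasing. The integral is thus nonpositive.
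\end{proof}

\section{Optimality}\label{sec:sharp}

For a bounded nondecreasing function $\mu$, consider the average
\begin{equation}\label{eq:T}
\mathcal T_M\mu(\sigma)=\frac2{(1-M)^2}\int_M^1(v-M)\,\mu(\sigma/v)\,dv .
\end{equation}
It solves the equality version of~\eqref{eq:main}. Indeed, as checked in Appendix~\ref{app:identity},
\begin{equation}\label{eq:identity}
(1-M)\,\mathcal T_M\mu(\sigma)+M\int_M^1\mathcal T_{M/v}\mu(\sigma/v)\,dv=2\int_M^1v\,\mu(\sigma/v)\,dv .
\end{equation}
So Theorem~\ref{thm:main} says that $R\le\mathcal Tm$ holds on average along each ray $\{(M/v,\sigma/v)\}$. We show that the pointwise inequality holds for separable priors, that it can be asymptotically an equality everywhere, and that it is false in general. In this section $K=1/(1-M)$.

\subsection{Separable priors}

We call a prior \emph{separable} if the coordinates of $X$ in some orthonormal basis are independent, as in classical wavelet models.

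\begin{theorem}[Pointwise bound]\label{thm:sep}
If $X$ is bounded and separable, then $R_M(\sigma)\le\mathcal T_Mm(\sigma)$ for all $M\in[0,1)$ and $\sigma>0$.
\end{theorem}

\begin{remark}
The proof uses a transport map generated by the heat flow, as in Kim and Milman~\cite{kim}. Denoisers built from such maps, with the flow run towards less noise, are studied in~\cite{zilberstein}.
\end{remark}

\begin{proof}
The function $m$ is additive over independent coordinates, and a map acting by scalar elements of $\mathcal P_M$ on each coordinate is in $\mathcal P_M$. We may thus take $n=1$ and, by scaling, $\sigma=1$.

Let $W_v=vX+Z$ and $T_v(y)=\E[X|W_v=y]$. The function $T_v(y)$ is smooth in $(v,y)$ and bounded. Its derivative $T_v'(y)=v\operatorname{Var}(X|W_v=y)$ is bounded and nonnegative. The flow of $dy/dv=T_v(y)$ from time $M$ to time $v$ is therefore a diffeomorphism of $\R$ with derivative at least $1$. Its inverse $Q_v$ satisfies
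\[
Q_M=\id,\qquad0<Q_v'\le1,\qquad\partial_vQ_v=-Q_v'T_v .
\]
Set $E_v=Q_v(W_v)-W_M$ and $\zeta_v=X-T_v(W_v)$. Then $E_M=0$, and $\partial_vE_v=Q_v'(W_v)\zeta_v$ is bounded. Since $W_M=W_v-(v-M)X$, the difference $E_v-(v-M)\zeta_v$ is a function of $W_v$. As $\E[\zeta_v|W_v]=0$, we get
\[
\frac d{dv}\E E_v^2=2(v-M)\,\E\big[Q_v'(W_v)\zeta_v^2\big]\le2(v-M)\,m(1/v).
\]
The map $D=K(\id-Q_1)$ is nondecreasing and $K$-Lipschitz, so it is in $\mathcal P_M$. Its error is $D(W_1)-X=-KE_1$. Integrating from $M$ to $1$ gives the result.
\end{proof}

\subsection{Equality for every MMSE curve}

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $\mu:(0,\infty)\to[0,\infty)$ be bounded, continuous and nondecreasing, with $\mu(0^+)=0$. There is a sequence of finitely supported separable priors, with $\E\norm X^2\le\sup\mu$, along which the following hold for all $\sigma>0$ and $M\in[0,1)$.
\begin{itemize}
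\item[(i)] $m(\sigma)\to\mu(\sigma)$.
\item[(ii)] $R_M(\sigma)$ and $\RL_M(\sigma)$ both converge to $\mathcal T_M\mu(\sigma)$.
\item[(iii)] The two sides of~\eqref{eq:main} converge to the same limit.
\end{itemize}
\end{theorem}

\begin{remark}
The MMSE curve of any prior is an admissible $\mu$. The dimension grows along the sequence. In this limiting sense, Theorems~\ref{thm:main} and~\ref{thm:sep}, and the bound $R_0\le2\sigma^2I$, cannot be improved for any curve.
\end{remark}

The building block is the sparse two-point prior of Donoho, Johnstone, Hoch and Stern~\cite{donoho}.

\begin{lemma}[Sparse scalar prior]\label{lem:sparse}
Fix $b>0$. Let $X=\beta$ with probability $\varepsilon=e^{-\beta^2/2b^2}$ and $X=0$ otherwise. Let $\chi_b=\one_{(b,\infty)}$. For $\sigma\ne b$, as $\beta\to\infty$,
\[
\frac{m(\sigma)}{\varepsilon\beta^2}\to\chi_b(\sigma),\qquad
\liminf\frac{\RL_M(\sigma)}{\varepsilon\beta^2}\ge K^2\big(\min(1,\sigma/b)-M\big)_+^2=\mathcal T_M\chi_b(\sigma).
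\]
\end{lemma}

\begin{proof}
Fix $t\in(0,1]$ with $t<\sigma/b$, and fix $C>0$. For any measurable $D$,
\[
\E D(\sigma Z)^2=\E\Big[D(t\beta+\sigma Z)^2\,e^{-t\beta Z/\sigma-t^2\beta^2/2\sigma^2}\Big].
\]
For large $\beta$, the exponential exceeds $C\varepsilon/(1-\varepsilon)$ on the event $\Omega=\{Z\le\sqrt\beta\}$. Let $x=D(t\beta+\sigma Z)$ and $y=\beta-D(\beta+\sigma Z)$. The risk of $D$ is then at least
\[
\varepsilon\,\E\big[\one_\Omega(Cx^2+y^2)\big]\ge\varepsilon\,\frac C{C+1}\,\E\big[\one_\Omega(x+y)^2\big].
\]
If $D$ is $K$-Lipschitz, then $x+y\ge\beta-K(1-t)\beta=K(t-M)\beta$. Letting $\beta\to\infty$, then $C\to\infty$ and $t\uparrow\min(1,\sigma/b)$, gives the bound on $\RL_M$.

If $\sigma>b$, we can take $t=1$, and then $x+y=\beta$ for every $D$. Since $m\le\varepsilon\beta^2$, this proves $m(\sigma)\sim\varepsilon\beta^2$. If $\sigma<b$, choose $\sigma/b<t<1$. The estimator $\beta\one_{\{Y_\sigma>t\beta\}}$ has risk at most
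\[
\beta^2\big(e^{-t^2\beta^2/2\sigma^2}+\varepsilon e^{-(1-t)^2\beta^2/2\sigma^2}\big)=o(\varepsilon\beta^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For independent coordinates, $\RL_M$ is at least the sum of the scalar values. Indeed, once the other noisy coordinates are fixed, the $i$-th output of a $K$-Lipschitz map is a scalar $K$-Lipschitz denoiser.

For $j\ge1$, choose a finite sum $\mu_j=\sum_iw_i\chi_{b_i}$ with $w_i>0$, $b_i$ irrational and $0\le\mu-\mu_j\le1/j$. For each $i$, let $\varepsilon_i=e^{-\beta^2/2b_i^2}$ and take $\lfloor w_i/(\varepsilon_i\beta^2)\rfloor$ coordinates with the law of Lemma~\ref{lem:sparse} for $b=b_i$. All coordinates are independent. Then $\E\norm X^2\le\sum_iw_i\le\sup\mu$. Enumerate the rational pairs $(M,\sigma)$. By the lemma, we can choose $\beta$ so large that, for the first $j$ pairs,
\[
|m(\sigma)-\mu_j(\sigma)|\le1/j,\qquad\RL_M(\sigma)\ge\mathcal T_M\mu_j(\sigma)-1/j .
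\]
This defines the $j$-th prior.

\textbf{(i)} Convergence holds at rational $\sigma$. It extends to all $\sigma$ because $m$ is monotone and $\mu$ is continuous.

\textbf{(ii)} We have $\liminf\RL_M(\sigma)\ge\mathcal T_M\mu(\sigma)$ at rational pairs. This extends to all pairs, since $\RL$ is monotone in each variable and $\mathcal T_M\mu(\sigma)$ is continuous in $(M,\sigma)$. Conversely, Theorem~\ref{thm:sep}, (i) and dominated convergence give $\limsup R_M(\sigma)\le\mathcal T_M\mu(\sigma)$.

\textbf{(iii)} By (i), (ii), Proposition~\ref{prop:immse} and dominated convergence, the two sides of~\eqref{eq:main} converge to the two sides of~\eqref{eq:identity}.
\end{proof}

\subsection{Failure of the pointwise bound}

For $M=0$, the bound $R_M\le\mathcal T_Mm$ holds for all priors, by Theorem~\ref{thm:convex}. One may suspect that the averaging in~\eqref{eq:main} for $M>0$ is a defect of the proof. The next result shows that it is needed.

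\begin{theorem}[Non-separable priors]\label{thm:counter}
Let $M\in(0,1)$. There is a family of finitely supported priors along which $\mathcal T_Mm(1)$ stays bounded while $\RL_M(1)\to\infty$.
\end{theorem}

\begin{remark}
The prior consists of many binary coordinates, followed by a faint label that identifies the whole binary pattern. The pattern is easy to recover, but recovering it uses up the Lipschitz budget and leaves none for the label.
\end{remark}

\begin{proof}
Let $\bar\Phi(t)=\PP(Z_1>t)$ be the Gaussian tail. For a large parameter $c$, set
\[
\beta=\sqrt{\log c},\qquad\omega=\PP\big(|c+Z_1|\le c/K\big),\qquad N=\lceil c^2/\omega\rceil,\qquad\Lambda=N\omega\in[c^2,2c^2].
\]
For large $c$, we have $\omega=\bar\Phi(Mc)-\bar\Phi((2-M)c)\ge\frac12\bar\Phi(Mc)$. Let $\xi$ be uniform on $\{\pm1\}^N$, and index the canonical basis $(e_\xi)$ of $\R^{2^N}$ by these patterns. We take $X=(c\xi,\beta e_\xi)$.

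\medskip\noindent\textbf{Upper bound on $\mathcal T_Mm(1)$.}
At noise level $1/v$, estimate $\xi$ by the signs of the first $N$ coordinates and output the corresponding value of $X$. Since $\bar\Phi(x+t)\le e^{-xt}\bar\Phi(x)$ for $x,t\ge0$, we get, for $v\ge M$,
\[
m(1/v)\le(4c^2+2\beta^2)N\bar\Phi(vc)\le24c^4e^{-M(v-M)c^2}.
\]
Hence $\mathcal T_Mm(1)\le48K^2/M^2$.

\medskip\noindent\textbf{Lower bound on $\RL_M(1)$.}
Write $Y=X+Z=(U,V)\in\R^N\times\R^{2^N}$. For a set $S$ of two indices, let $\xi^S$ be $\xi$ with the signs in $S$ changed. Consider the transformation that replaces $\xi$ by $\xi^S$, changes the sign of $U_i$ for $i\in S$, and exchanges $V_\xi$ with $V_{\xi^S}$. It is an involution, and it preserves the law of $(\xi,Y)$. Denote by $(X^S,Y^S)$ the image of $(X,Y)$. The event
\[
A_S=\big\{|U_i|\le c/K\text{ for }i\in S,\quad|V_\xi-\beta|\le1,\quad|V_{\xi^S}-\beta|\le1\big\}
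\]
is invariant under this transformation. The vector $d_S=X-X^S$ changes sign under it, and $\norm{d_S}^2=8c^2+2\beta^2$. On $A_S$, we have $K^2\norm{Y-Y^S}^2\le8c^2+8K^2$.

Let $D$ be $K$-Lipschitz, and set $E=X-D(Y)$ and $E^S=X^S-D(Y^S)$. On $A_S$, Young's inequality gives
\[
\langle E-E^S,d_S\rangle\ge\tfrac12\norm{d_S}^2-\tfrac12\norm{D(Y)-D(Y^S)}^2\ge\beta^2-4K^2 .
\]
By symmetry, $\E\one_{A_S}\langle E^S,d_S\rangle=-\E\one_{A_S}\langle E,d_S\rangle$. Summing over $S$, with $B=\sum_S\one_{A_S}$ and $H=\sum_S\one_{A_S}d_S$, we find
\begin{equation}\label{eq:certificate}
2\,\E\langle E,H\rangle\ge(\beta^2-4K^2)\,\E B .
\end{equation}

It remains to estimate $\E B$ and $\E\norm H^2$. With $B_i=\sum_{S\ni i}\one_{A_S}$,
\[
\norm H^2=4c^2\sum_iB_i^2+\beta^2(B^2+B).
\]
Given $\xi$, the coordinates of $Y$ are independent. In $A_S$, each condition on $U_i$ has probability $\omega$, and the condition on $V_\xi$ has probability at least $\frac12$. The condition on $V_{\xi^S}$ has probability $\theta=\PP(|Z_1-\beta|\le1)\ge(2\pi c)^{-1/2}$. In particular $\Lambda\theta\ge1$ for large $c$. Therefore
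\[
\E B\ge\tfrac18\Lambda^2\theta,\qquad
\E\sum_iB_i^2\le\Lambda^2\theta+\Lambda^3\theta^2\le2\Lambda^3\theta^2 .
\]
Separating disjoint and intersecting pairs of sets gives $\E B^2\le\frac14\Lambda^4\theta^2+\E\sum_iB_i^2\le\Lambda^4\theta^2$. Since $B\le B^2$ and $c^2\le\Lambda$, we obtain $\E\norm H^2\le(8+2\beta^2)\Lambda^4\theta^2$. The Cauchy--Schwarz inequality in~\eqref{eq:certificate} now yields, for large $c$,
\[
\E\norm E^2\ge\frac{(\beta^2-4K^2)^2}{256\,(8+2\beta^2)} .
\]
The right-hand side does not depend on $D$ and tends to infinity with $c$.
\end{proof}

\section{Application to the Gradient Step denoiser}\label{sec:gs}

\subsection{Worst-case PSNR loss}

Let $\kappa>0$. Denote by $C_M(\kappa)$ the smallest constant such that $R_M(\sigma)\le C_M(\kappa)\,m_0$ for every prior, in every dimension, that satisfies
\begin{equation}\label{eq:growth}
m(s)\le m_0\,(s/\sigma)^\kappa\qquad\text{for all }s\ge\sigma .
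\end{equation}
We compare convex regularization ($M=0$) with Gradient Step denoisers whose residual is nonexpansive ($M=\frac12$).

\begin{corollary}[Power-law MMSE curves]\label{cor:power}
We have $C_0(\kappa)=2/(2-\kappa)$ for $\kappa<2$ and $C_0(\kappa)=\infty$ for $\kappa\ge2$. For all $\kappa>0$,
\[
\int_{1/2}^1(8v-4)\,v^{-\kappa}dv\ \le\ C_{1/2}(\kappa)\ \le\ \int_{1/2}^1(4v-1)\,v^{-\kappa}dv .
\]
\end{corollary}

\begin{proof}
The upper bounds follow from Corollary~\ref{cor:chord}. For the lower bounds, apply Theorem~\ref{thm:sharp} to $\mu(s)=(1-\eta)m_0(\min(s,s_1)/\sigma)^\kappa$, with $0<\eta<1$ and $s_1>\sigma$. Monotone functions that converge pointwise to a continuous limit converge uniformly on $[\sigma,s_1]$. Beyond $s_1$, we have $m\le\sup\mu$. So~\eqref{eq:growth} holds from some index on, and $C_M(\kappa)\,m_0\ge\mathcal T_M\mu(\sigma)$. Let $\eta\to0$ and $s_1\to\infty$.
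\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\toprule
$\kappa$ & $C_0$ (exact) & $C_{1/2}$, lower bound & $C_{1/2}$, upper bound\\
\midrule
$1$ & $2$ ($3.01$ dB) & $4-4\log2$ ($0.89$ dB) & $2-\log2$ ($1.16$ dB)\\
$3/2$ & $4$ ($6.02$ dB) & $24-16\sqrt2$ ($1.38$ dB) & $10-6\sqrt2$ ($1.80$ dB)\\
$2$ & $\infty$ & $8\log2-4$ ($1.89$ dB) & $4\log2-1$ ($2.49$ dB)\\
\bottomrule
\end{tabular}
\caption{Worst-case ratio $R_M(\sigma)/m_0$ under~\eqref{eq:growth}, with the rounded PSNR loss.}
\label{tab:loss}
\end{table}

Table~\ref{tab:loss} gives some values. For comparison, the PSNR of the unconstrained network in~\cite[Table 1]{proxpnp} drops by $3.75$ dB between $\sigma=10/255$ and $\sigma=20/255$, which corresponds to $\kappa\approx1.25$. The constrained network with the stronger penalization loses between $0.23$ and $0.64$ dB at the tested noise levels. Neither network is an exact minimizer, so this comparison is only indicative.

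\subsection{Relaxed denoiser}

The convergence results of~\cite{source} need $L<1$, and reach a prescribed $L$ by averaging the denoiser with the identity. Let $\mathcal E_L(\sigma)$ be the infimum of the risk over the maps $\id-\nabla g$ with $\nabla g$ $L$-Lipschitz. These maps are exactly the averages $(1-L)\id+LD$ with $D\in\mathcal P_{1/2}$.

\begin{corollary}[Cost of the relaxation]\label{cor:relax}
For $L\in(0,1]$,
\begin{itemize}
\item[(i)] $L^2R_{1/2}(\sigma)\le\mathcal E_L(\sigma)-(1-L)^2n\sigma^2\le2L\sigma^2I(\sigma)$;
\item[(ii)] $\sqrt{\mathcal E_L(\sigma)}\le(1-L)\sigma\sqrt n+L\sqrt{R_{1/2}(\sigma)}$.
\end{itemize}
\end{corollary}

\begin{remark}
The relaxation adds the noise floor $(1-L)^2n\sigma^2$, and the rest of the risk has a dimension-free bound. For the value $L=0.45$ used with Douglas--Rachford splitting in~\cite{source}, the floor limits the gain over the noisy input to $5.2$ dB, even after retraining.
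\end{remark}

\begin{proof}
The error of $(1-L)\id+LD$ is $(1-L)\sigma Z+L(D(Y_\sigma)-X)$, which gives (ii). Since $D$ is monotone, $\E\langle Z,D(Y_\sigma)-X\rangle=\E\langle Z,D(X+\sigma Z)-D(X)\rangle\ge0$. This gives the lower bound in (i).

For the upper bound, take $D=\id-Q$ from Theorem~\ref{thm:convex}. The error is $\sigma Z-LQ(Y_\sigma)$, and $\E\norm{Q(Y_\sigma)}^2=n\sigma^2$. Hence
\[
\E\norm{\sigma Z-LQ(Y_\sigma)}^2=(1-L)^2n\sigma^2+L\,\E\norm{\sigma Z-Q(Y_\sigma)}^2\le(1-L)^2n\sigma^2+2L\sigma^2I(\sigma).\qedhere
\]
\end{proof}

\section{Conclusion}

Under a weak convexity constraint on the regularization, the I-MMSE formula becomes the inequality~\eqref{eq:main}. It holds for every prior with finite variance and is sharp for every MMSE curve. We also obtained the exact worst-case risk for convex regularization, and for separable priors at every level of weak convexity.

These results concern the best denoiser in each class. They do not address how well a trained network approaches it, or the restoration error of the PnP algorithm that uses it.

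One question is left open. For $M>0$ and non-separable priors, we have not determined the worst case of the single quantity $R_M(\sigma)$ given the MMSE curve. It lies between $\mathcal T_Mm(\sigma)$ and the bound of Corollary~\ref{cor:chord}, and Theorem~\ref{thm:counter} shows that it is not always the former.

\appendix

\section{Proof of Proposition~\ref{prop:ma}(i)}\label{app:existence}

\paragraph{Existence}
Given $\psi\in\mathcal C(\T)$, let $\hat\psi(z)=\max_y\{\psi_\tau(y)-\norm{z-y}^2/2\tau\}$. Then $\hat\psi\le\psi$ and $\hat\psi_\tau\ge\psi_\tau$, so $J_s(\hat\psi)\ge J_s(\psi)$. As in~\eqref{eq:lip}, $\hat\psi$ is $\delta/\tau$-Lipschitz. The functional $J_s$ is continuous for the uniform norm and unchanged by adding constants. By the Arzel\`a--Ascoli theorem, it has a Lipschitz maximizer $\psi$ with $\int_\T e^\psi=1$.

\paragraph{Optimality condition}
Let $u=\psi_\tau$. The function
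\[
q(y)=\tfrac12\norm y^2-\tau u(y)=\max_z\big\{\langle z,y\rangle-\tfrac12\norm z^2-\tau\psi(z)\big\}
\]
is convex, and every optimal $z$ lies in $\partial q(y)$. Wherever $q$ is differentiable, hence almost everywhere, the optimal point is unique and equals $\nabla q(y)=y-\tau\nabla u(y)$. At such $y$, for $\chi\in\mathcal C(\T)$, the function $t\mapsto(\psi+t\chi)_\tau(y)$ has derivative $\chi(\nabla q(y))$ at $0$. Its difference quotients are bounded by $\sup|\chi|$. The maximality of $\psi$ thus gives
\[
\int_\T\chi(\nabla q)\,\rho_s=\int_\T\chi\,e^\psi ,
\]
that is, $(\nabla q)_\#\rho_s=e^\psi$.

\paragraph{Regularity}
Suppose that $\psi$ is $\mathcal C^{k,1/2}$, which holds for $k=0$. By Proposition~\ref{prop:reg}, $q$ is $\mathcal C^{k+2,1/2}$ and
\begin{equation}\label{eq:jac}
e^{\psi(\nabla q)}\det\nabla^2q=\rho_s .
\end{equation}
The matrix $A=\nabla^2q$ is then positive definite, and uniformly so by periodicity. Hence $\nabla q$ is a $\mathcal C^{k+1,1/2}$ diffeomorphism of $\R^n$. The definition of $u$ gives
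\begin{equation}\label{eq:env}
\psi(\nabla q)=u-\frac\tau2\norm{\nabla u}^2,
\end{equation}
so $\psi$ is $\mathcal C^{k+1,1/2}$. By induction, $\psi$ and $u$ are $\mathcal C^\infty$. Equations~\eqref{eq:jac} and~\eqref{eq:env} together are~\eqref{eq:ma}.\qed

\section{Proof of identity~\eqref{eq:identity}}\label{app:identity}

A change of variables in~\eqref{eq:T} gives, for $M<v\le1$,
\[
\mathcal T_{M/v}\mu(\sigma/v)=\frac2{(v-M)^2}\int_M^v(t-M)\,\mu(\sigma/t)\,dt .
\]
By Fubini's theorem,
\[
\int_M^1\mathcal T_{M/v}\mu(\sigma/v)\,dv=2\int_M^1\Big(1-\frac{t-M}{1-M}\Big)\mu(\sigma/t)\,dt .
\]
The left-hand side of~\eqref{eq:identity} is therefore the integral of $\mu(\sigma/t)$ against the weight
\[
\frac{2(t-M)}{1-M}+2M\Big(1-\frac{t-M}{1-M}\Big)=2t ,
\]
which is the right-hand side.\qed

\end{document}
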